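\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of the Discounted Maximum Principle for Partially Observed Forward-Backward Systems with Jumps on Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We give a short proof of the maximum principle of Zheng and Shi for discounted control of a partially observed forward-backward system with jumps on infinite horizon. As in their work, the control domain is convex, the jump measure is finite, the coefficients of the system have bounded continuous derivatives, and the observation drift decays exponentially. The discount rate may be any number in an explicit open interval, neither endpoint of which can be improved in general. The proof uses one forward estimate, one backward estimate and an exact formula for the difference of two costs. It needs no variational equation. Two corrections to the printed statement are made, and examples show that both are necessary.

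\vspace{2mm}
\noindent{\bf Keywords:} Maximum principle, partial observation, infinite horizon, forward-backward stochastic differential equation with jumps, Garsia--Neveu lemma

\section{Introduction}

On a finite horizon, necessary conditions for the control of forward-backward systems over a convex domain go back to Peng \cite{Peng93}. Tang and Li \cite{TL94} treated forward systems with jumps, and Wang et al.\ \cite{WWX13} treated partially observed forward-backward systems with correlated noises. These works expand the state in the perturbation parameter and then remove the expansion by duality. Meng et al.\ \cite{MST17}, and Meng \cite{Meng17} in the presence of jumps, showed that on a finite horizon the expansion can be skipped: the difference of two costs can be written directly in terms of the Hamiltonian.

On an infinite horizon, Haadem et al.\ \cite{HOP13} obtained maximum principles under conditions imposed at infinity. Maslowski and Veverka \cite{MV14} and Orrieri and Veverka \cite{OV17} studied discounted problems in exponentially weighted spaces. The backward equations that arise there can be solved by the truncation method of Peng and Shi \cite{PS00}, which Yu \cite{Yu17} extended to jumps. Zheng and Shi \cite{ZS} combined discounting, partial observation, jumps and a forward-backward state. Their Theorem 3.4 is our subject, and we know of no proof other than theirs. (All comments and numbers refer to the arXiv version of January 2022.)

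The difficulty is that the running cost is quadratic in the integrands of the backward equation and is multiplied by an unbounded Girsanov density. Square integrability is therefore not enough. In \cite{ZS} this is handled by estimates of all even orders, with six auxiliary discount rates, for the state, its increments, its first variation and the remainder. The cost is then differentiated term by term.

We prove the theorem under the regularity assumptions {\bf (H0)--(H1)} below, for every discount rate with $\max\{0,\lambda_4\}<\beta<\kappa$. Here $\lambda_4$ is the fourth-moment growth constant of the forward equation and $\kappa$ is the dissipativity constant of the backward one. The argument is shorter for three reasons.

(1) For backward equations, It\^o's formula is applied to the square only. The resulting conditional estimate gives all higher moments by the Garsia--Neveu argument \cite[Chapter VI]{DM82}, which takes three lines. This replaces the longest estimate of \cite{ZS} and removes its smallness condition on the jump term. Inequalities of this family were used for backward equations by Bouchard et al.\ \cite{BPTZ18}; for $L^p$ estimates with jumps through It\^o's formula, see Kruse and Popier \cite{KP16}.

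(2) The same two estimates solve the state equation and all three adjoint equations. The adjoint equation of the density has a source that is only integrable in time, and the standard shift by its primitive brings it within their scope.

(3) We carry the cost-difference method of \cite{MST17,Meng17} over to the infinite horizon. The state then only has to be Lipschitz in the perturbation parameter, and one passage to the limit finishes the proof.

Our statement corrects that of \cite{ZS} in two places. The maximum condition carries the factor $a-\bar u_t$, $a\in U$, which gives the printed inequality wherever $\bar u_t<\sup U$. Also, the adjoint equation of the density contains integrals against all three noises. The result is false without these changes.

Section 2 sets up the problem and proves the basic lemmas. Section 3 proves the maximum principle. Section 4 compares hypotheses and conclusions with \cite{ZS}.

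\section{Problem formulation and preliminaries}

We work under the reference probability $\mathbb P$. Let $W,\xi$ be real Brownian motions and $N$ a Poisson random measure with intensity $\nu(de)dt$, all independent, where $\nu$ is a finite measure on a Polish space $\mathcal E$. Let $\tilde N$ be the compensated measure, $(\cF_t)$ the augmented filtration of $(W,\xi,N)$, and $(\cF^\xi_t)$ that of $\xi$. Since $\cF_0$ is trivial, initial values are constants. To treat the three noises together, put $\K=\R\times\R\times L^2(\nu)$, with Hilbert norm $|\cdot|$, and write
\[
\zeta\,dB=z\,dW+\tilde z\,d\xi+\int_{\mathcal E}\gamma(e)\,\tilde N(de,dt)
\]
for a predictable $\K$-valued process $\zeta=(z,\tilde z,\gamma)$. Solutions are c\`adl\`ag, and left limits are understood in integrands.

Let $U\subset\R$ be convex. The set $\mathcal U_{ad}$ consists of the $U$-valued $(\cF^\xi_t)$-predictable processes with $\E\int_0^\infty e^{-ct}|u_t|^kdt<\infty$ for all $c>0$ and $k\ge2$. Given real functions $b,\sigma,\tilde\sigma,h$ of $(x,u)$ and a measurable function $l(x,u,e)$, set
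\[
\tilde h=e^{-\beta t/2}h,\qquad \tilde b=b-\tilde\sigma\tilde h,\qquad \Sigma=(\sigma,\tilde\sigma,l).
\]
With $\Theta=(x,y,\zeta,u)$ and a given $x_0\in\R$, the state equation on $[0,\infty)$ is
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx&=\tilde b(t,x,u)\,dt+\Sigma(x,u)\,dB,\\
-dy&=g(\Theta)\,dt-\zeta\,dB,\\
d\cZ&=\cZ\,\tilde h(t,x,u)\,d\xi,\qquad \cZ_0=1,
\end{aligned}
\right.
\end{equation}
and the cost to be minimized is
\begin{equation}\label{cost}
J(u)=\E\int_0^\infty e^{-\beta t}\cZ_tf(\Theta_t)\,dt+\phi(y_0).
\end{equation}
Here $g(\Theta)$ stands for $g(x,y,z,\tilde z,\int\gamma\,d\nu,u)$, so that $g_\zeta=(g_z,g_{\tilde z},g_\gamma)\in\K$ with a last entry constant in $e$. The same convention applies to $f$. This is the problem of \cite{ZS} after the change of measure made there: under $\cZ_\infty\mathbb P$, the observation satisfies $d\xi=\tilde h\,dt+d\tilde W$ with a Brownian motion $\tilde W$.

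For $r\ge2$, $a\in\R$ and $A=(A_1,A_2,A_3)\in\K$ with $A_3$ bounded, define
\[
\Lambda_r(a,A)=ra+\frac{r(r-1)}2\,(A_1^2+A_2^2)+\int_{\mathcal E}\big(|1+A_3|^r-1-rA_3\big)\,d\nu .
\]
This is a convex function of $(a,A)$. If $dX=aX\,dt+AX\,dB$, then $|X|^r$ has drift $\Lambda_r(a,A)|X|^r$ by It\^o's formula. Put
\[
\lambda_r=\sup\Lambda_r(b_x,\Sigma_x),\qquad \kappa=-\sup\big(2g_y+|g_\zeta|^2\big),
\]
with suprema over all arguments. Our standing assumptions are as follows.

\medskip
{\bf (H0)} The functions $b,\sigma,\tilde\sigma,h,l(\cdot,\cdot,e),g$ are $C^1$ with derivatives bounded uniformly in $e$. The functions $h,\tilde\sigma$ are bounded, and $l(0,u_*,\cdot)\in L^{r_0}(\nu)$ for some $u_*\in U$ and $r_0>4$.

{\bf (H1)} The functions $f,\phi$ are $C^1$, with $|f(\Theta)|\le C(1+|\Theta|^2)$ and $|\nabla f(\Theta)|\le C(1+|\Theta|)$.

{\bf (H2)} $\max\{0,\lambda_4\}<\beta<\kappa$.

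\medskip
\noindent The proofs are unchanged if the coefficients also depend measurably on $t$, with all bounds and growth constants uniform in $t$.

For progressively measurable processes with values in a separable Hilbert space, write
\[
\|v\|_{r,\alpha}=\bigg(\E\Big(\int_0^\infty e^{-\alpha t}|v_t|^2dt\Big)^{r/2}\bigg)^{1/r},\qquad
\ip{v}{v'}=\E\int_0^\infty e^{-\beta t}\,v_t\cdot v'_t\,dt,
\]
the latter whenever it converges absolutely. The norm increases with $r$ and decreases with $\alpha$. We put $\|v\|=\|v\|_{2,\beta}$ and $\cH=\{v:\|v\|<\infty\}$, which is the space $L^{2,-\beta}$ of \cite{ZS}.

To absorb terms of size $e^{-\beta t/2}$, we write $V\prec c$ if there are constants $\delta>0$ and $K,T_0\ge0$ such that
\begin{equation}\label{prec}
V_t\le c-\delta+K\mathbf 1_{\{t\le T_0\}}
\end{equation}
for all $t$, $\omega$ and all other arguments of $V$.

Besides basic stochastic calculus and the unique solvability of Lipschitz forward equations, we use one outside result \cite[Lemma 2.4]{TL94}. If $G(t,y,\zeta)$ is progressively measurable and uniformly Lipschitz in $(y,\zeta)$, and $\E\int_0^n|G(t,0,0)|^2dt<\infty$, then $-dy=G(t,y,\zeta)dt-\zeta\,dB$, $y_n=0$, has a square-integrable solution on the finite interval $[0,n]$.

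We begin with integration by parts.

\begin{lemma}\label{parts}
Let $dX=a\,dt+A\,dB$ and $dY=(\beta Y-a')dt+A'dB$, with $X,Y,a,a',A,A'\in\cH$. Then
\[
X_0Y_0+\ip aY+\ip A{A'}=\ip X{a'}.
\]
\end{lemma}

\begin{proof}
By Doob's inequality, $\sup_{t\le T}|X_t|$ and $\sup_{t\le T}|Y_t|$ are square integrable. Hence the local martingale in It\^o's formula for $e^{-\beta t}XY$ is a martingale, and
\[
e^{-\beta T}\E[X_TY_T]=X_0Y_0+\E\int_0^Te^{-\beta t}(aY+A\cdot A'-Xa')\,dt.
\]
The right side converges as $T\to\infty$, and the left side is integrable in $T$. So the limit is zero.
\end{proof}

Next comes the forward estimate.

\begin{lemma}\label{forward}
Let $r\ge2$ and $dX=(aX+a^0)dt+(AX+A^0)dB$ with predictable coefficients. Suppose that $a$ and $A$ are bounded uniformly in $(t,\omega,e)$, and that $\Lambda_r(a,A)\prec c$. Put $\rho=|a^0|+|A^0_1|+|A^0_2|+\|A^0_3\|_{L^r(\nu)}$. Then
\[
\E\int_0^\infty e^{-ct}|X_t|^rdt\le C\Big(|X_0|^r+\E\int_0^\infty e^{-ct}\rho_t^r\,dt\Big),
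\]
where $C$ depends only on $r$, $\nu(\mathcal E)$, the bounds on $a,A$ and the constants in \eqref{prec}.
\end{lemma}

\begin{proof}
Assume that the right side is finite. By the mean value theorem and $\nu(\mathcal E)<\infty$, the terms $a^0,A^0$ change the drift of $|X|^r$ in It\^o's formula by at most $C(|X|^{r-1}\rho+\rho^r)$. By Young's inequality, this drift is therefore at most $(\Lambda_r(a,A)+\delta/2)|X|^r+C\rho^r$. The weight $w_t=e^{-ct-K(t\wedge T_0)}$ is comparable to $e^{-ct}$, and by \eqref{prec} the drift of $w|X|^r$ is at most $w(-\frac\delta2|X|^r+C\rho^r)$. Stop along a localizing sequence, take expectations, drop the nonnegative terminal value and use monotone convergence.
\end{proof}

The last lemma of this section contains all that we need about backward equations.

\begin{lemma}\label{backward}
Let $G(t,y,\zeta)$ be progressively measurable and $C^1$ in $(y,\zeta)\in\R\times\K$, with uniformly bounded derivatives. Put $G^0=G(\cdot,0,0)$. If $2G_y+|G_\zeta|^2\prec-\alpha$ and $\|G^0\|_{2,\alpha}<\infty$, then
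\[
-dy=G(t,y,\zeta)\,dt-\zeta\,dB,\qquad t\in[0,\infty),
\]
has a unique solution with $\|(y,\zeta)\|_{2,\alpha}<\infty$. For every $r\ge2$,
\begin{equation}\label{best}
|y_0|+\|(y,\zeta)\|_{r,\alpha}\le C\|G^0\|_{r,\alpha},
\end{equation}
where $C$ depends only on $r$, $\sup|G_\zeta|$ and the constants in \eqref{prec}.
\end{lemma}

\begin{proof}
{\bf Estimate.} Let $(y,\zeta)$ be such a solution. For $\eta>0$, the mean value theorem gives
\[
2yG(t,y,\zeta)\le\big(2G_y+(1+\eta)|G_\zeta|^2+\eta\big)y^2+\frac{|\zeta|^2}{1+\eta}+\frac{|G^0|^2}\eta,
\]
with derivatives at an intermediate point. Choose $\eta$ with $\eta(1+\sup|G_\zeta|^2)\le\delta/2$, and let $w_t=e^{-\alpha t+K(t\wedge T_0)}$. By \eqref{prec}, the drift of $wy^2$ satisfies
\[
w'y^2+w\big(|\zeta|^2-2yG\big)\ge w\Big(\frac\delta2\,y^2+\frac\eta{1+\eta}|\zeta|^2-\frac{|G^0|^2}\eta\Big).
\]
As in Lemma \ref{parts}, the local martingale part is a martingale. Integrate over $[t,T]$ and condition on $\cF_t$. Then let $T\to\infty$ along a sequence on which the integrable function $\E[w_Ty_T^2]$ tends to zero. With
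\[
I_t=\int_0^te^{-\alpha s}(y_s^2+|\zeta_s|^2)\,ds,\qquad \Gamma=\int_0^\infty e^{-\alpha s}|G^0_s|^2ds,
\]
we obtain
\begin{equation}\label{cond}
e^{-\alpha t}y_t^2+\E[I_\infty-I_t\,|\,\cF_t]\le C\,\E[\Gamma\,|\,\cF_t].
\end{equation}
At $t=0$ this is \eqref{best} for $r=2$.

For $k=r/2>1$ we use the Garsia--Neveu argument. The process $S=I\wedge n$ is bounded, adapted, increasing and absolutely continuous, and $S_\infty-S_t\le I_\infty-I_t$. By Fubini's theorem and \eqref{cond},
\[
\E S_\infty^k=k\,\E\int_0^\infty(S_\infty-S_t)\,d(S_t^{k-1})\le Ck\,\E\big[\Gamma S_\infty^{k-1}\big].
\]
H\"older's inequality gives $\|I_\infty\wedge n\|_{L^k}\le Ck\|\Gamma\|_{L^k}$. Letting $n\to\infty$ proves \eqref{best}.

{\bf Uniqueness.} If $(y^i,\zeta^i)$ solves the equation with generator $G^i$, $i=1,2$, then the difference solves it with generator
\begin{equation}\label{diffgen}
G^1(t,y^2_t+\cdot\,,\zeta^2_t+\cdot\,)-G^2(t,y^2_t,\zeta^2_t).
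\end{equation}
Its derivatives obey the same bounds as those of $G^1$. When $G^1=G^2$ it vanishes at $(0,0)$, so \eqref{best} gives uniqueness.

{\bf Existence.} As in \cite{PS00}, solve the equation on $[0,n]$ with terminal value zero and extend by zero. The resulting pair $(y^n,\zeta^n)$ solves the equation on $[0,\infty)$ with generator $G-G^0\mathbf 1_{\{t>n\}}$. By \eqref{best} and \eqref{diffgen}, for $j<n$,
\[
|y^n_0-y^j_0|+\|(y^n-y^j,\zeta^n-\zeta^j)\|_{2,\alpha}\le C\|G^0\mathbf 1_{(j,n]}\|_{2,\alpha}\longrightarrow0\qquad(j\to\infty).
\]
Since $G$ is Lipschitz, we can pass to the limit in $y^n_t=y^n_0-\int_0^tG(s,y^n,\zeta^n)ds+\int_0^t\zeta^ndB$ on every bounded interval.
\end{proof}

\section{Maximum principle}

Assume {\bf (H0)--(H2)} throughout this section, and fix $\bar u\in\mathcal U_{ad}$. A \emph{direction} is a bounded $(\cF^\xi_t)$-predictable process $v$ which vanishes after some deterministic time and for which $\bar u+v$ is $U$-valued. For a direction $v$ and $0<\epsilon\le1$, the control $u^\epsilon=\bar u+\epsilon v$ is admissible. A bar denotes evaluation along $\bar u$, a superscript $\epsilon$ evaluation along $u^\epsilon$, and $\Delta$ the difference. For example, $\Delta f=f(\Theta^\epsilon)-f(\bar\Theta)$. Constants may depend on $v$ but not on $\epsilon$.

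\subsection{Estimates for the state}

Since the derivatives are bounded and $\nu$ is finite, $\lambda_r$ is continuous in $r$. By {\bf (H2)} we can fix $\alpha>0$ and $r\in(4,r_0]$ such that
\begin{equation}\label{choice}
\lambda_r<2\alpha<\beta .
\end{equation}
Because $r>4$, H\"older's inequality in $t$ and in $\omega$, respectively, gives
\begin{align}
\|X\|_{r,\alpha}^r&\le C\,\E\int_0^\infty e^{-2\alpha t}|X_t|^rdt,\label{holder1}\\
\|YX\|&\le\Big\|\sup_t|Y_t|\Big\|_{L^{2r/(r-4)}}\,\|X\|_{r/2,\beta}.\label{holder2}
\end{align}

\begin{lemma}\label{est}
For each $u\in\mathcal U_{ad}$, \eqref{state} has a unique solution in $\cH$. It satisfies $\|\Theta\|_{r,\alpha}<\infty$ and $\sup_t\cZ_t\in L^k$ for all $k<\infty$, so $J(u)$ is finite. For every direction,
\begin{equation}\label{lip}
|\Delta y_0|+\|\Delta\Theta\|_{r,\alpha}\le C\epsilon,\qquad
\lim_{\epsilon\to0}\Big\|\sup_t|\Delta\cZ_t|\Big\|_{L^k}=0\quad(1\le k<\infty).
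\end{equation}
\end{lemma}

\begin{proof}
The forward equation is Lipschitz. Both $x$ and $\Delta x$ solve linear equations as in Lemma \ref{forward}, where $(a,A)$ is the average of $(\tilde b_x,\Sigma_x)$ over the segment from $0$ to $x$, or from $\bar x$ to $x^\epsilon$. By convexity, $\Lambda_r(a,A)\le\lambda_r+Ce^{-\beta t/2}\prec2\alpha$. We have $\rho\le C(1+|u|)$ in the first case and $\rho\le C\epsilon$ in the second. Lemma \ref{forward} and \eqref{holder1} give $\|(x,u)\|_{r,\alpha}<\infty$ and $\|(\Delta x,\Delta u)\|_{r,\alpha}\le C\epsilon$.

Since $\alpha<\beta<\kappa$, Lemma \ref{backward} applies to the backward equation with either rate. We use $\beta$ for uniqueness and $\alpha$ for existence and estimates. For $(y,\zeta)$ we have $|G^0|\le C(1+|x|+|u|)$. For $(\Delta y,\Delta\zeta)$ we have $|G^0|\le C(|\Delta x|+|\Delta u|)$ by \eqref{diffgen}. The claims about $\Theta$ and $\Delta y_0$ now follow from \eqref{best}.

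Finally, $\cZ_t=\exp(\int_0^t\tilde h\,d\xi-\frac12\int_0^t\tilde h^2ds)$ and $\int_0^\infty\tilde h^2dt\le\sup h^2/\beta$. Thus $\cZ$ is a uniformly integrable martingale, and $\E\cZ_\infty^k\le C_k$ for every real $k$, uniformly in $u$. Moreover $\E\int_0^\infty|\Delta\tilde h|^2dt\le C\|\Delta\Theta\|^2\to0$. Hence $\Delta\cZ_\infty\to0$ in probability, and by the moment bounds in every $L^k$. Doob's inequality gives both claims about suprema.
\end{proof}

\subsection{Infinite horizon adjoint equations}

The adjoint processes are real processes $p,Q,q$ and $\K$-valued predictable processes $\Pi=(M,\tilde M,L)$ and $\pi=(m,\tilde m,n)$. In our notation, the Hamiltonian of \cite{ZS} is
\begin{equation}\label{ham}
H(t,\Theta,\cZ)=p_t\,g(\Theta)+q_t\,\tilde b(t,x,u)+\pi_t\cdot\Sigma(x,u)+\cZ\big[f(\Theta)+\tilde M_t\,\tilde h(t,x,u)\big].
\end{equation}
We omit $t$, and write $\nabla H$ for the gradient in $\Theta$. The adjoint equations are
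\begin{equation}\label{adj}
\left\{
\begin{aligned}
dp&=(\bar H_y+\beta p)\,dt+\bar H_\zeta\,dB,\qquad p_0=\phi'(\bar y_0),\\
-dQ&=(\bar H_{\cZ}-\beta Q)\,dt-\Pi\,dB,\\
-dq&=(\bar H_x-\beta q)\,dt-\pi\,dB.
\end{aligned}
\right.
\end{equation}

\begin{lemma}\label{adjlem}
System \eqref{adj} has a unique solution in $\cH$. Moreover, $\|\tilde M\|_{r/2,\beta}<\infty$ and $\nabla\bar H\in\cH$.
\end{lemma}

\begin{proof}
Lemma \ref{est} and \eqref{holder2} give $\bar\cZ\,\nabla\bar f\in\cH$. We solve the three equations in order.

The first is a linear forward equation with $(a,A)=(\bar g_y+\beta,\bar g_\zeta)$ and $(a^0,A^0)=\bar\cZ(\bar f_y,\bar f_\zeta)$. Since $\Lambda_2(a,A)=2a+|A|^2\le2\beta-\kappa<\beta$, Lemma \ref{forward} gives $p\in\cH$.

For the second, put $F_t=\int_0^t\bar f\,ds$. Then $|F_t|\le Ce^{\alpha t}\int_0^\infty e^{-\alpha s}(1+|\bar\Theta_s|^2)ds$, and the last integral is in $L^{r/2}$ by Lemma \ref{est}. As $2\alpha<\beta$, we get $\|F\|_{r/2,\beta}<\infty$. In terms of $R=Q+F$, the equation reads
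\begin{equation}\label{R}
-dR=\big(\bar{\tilde h}\tilde M+\beta F-\beta R\big)dt-\Pi\,dB .
\end{equation}
Here $2G_y+|G_\zeta|^2\le-2\beta+Ce^{-\beta t}\prec-\beta$. Lemma \ref{backward} gives a unique solution in $\cH$, and $\|(R,\Pi)\|_{r/2,\beta}<\infty$.

The third equation has $G^0=\bar g_xp+\bar\cZ(\bar f_x+\tilde M\bar{\tilde h}_x)$, which lies in $\cH$ by \eqref{holder2}. The inequality $(1+s)^4-1-4s\ge2s^2$ shows that $2\lambda_2\le\lambda_4$, so $\lambda_2<\beta$. Hence $2G_y+|G_\zeta|^2\le\lambda_2-2\beta+Ce^{-\beta t/2}\prec-\beta$, and Lemma \ref{backward} applies once more.

Lastly, {\bf (H0)--(H1)} give
\begin{equation}\label{grad}
|\nabla H(\Theta,\cZ)|\le C\big(|p|+|q|+|\pi|\big)+C|\cZ|\big(1+|\Theta|+|\tilde M|\big),
\end{equation}
so $\nabla\bar H\in\cH$ by \eqref{holder2}.
\end{proof}

\subsection{Variational inequality and maximum principle}

The following identity is an infinite horizon counterpart of \cite[Lemma 3.1]{MST17}. Evaluating the Hamiltonian at the perturbed density collects all the integral remainders in one term.

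\begin{lemma}\label{identity}
For a direction $v$, put $D^\epsilon=\int_0^1\nabla H(\bar\Theta+s\Delta\Theta,\cZ^\epsilon)\,ds$. Then
\begin{equation}\label{id}
J(u^\epsilon)-J(\bar u)=\epsilon\ip{\bar H_u}v+\ip{D^\epsilon-\nabla\bar H}{\Delta\Theta}+\big[\Delta\phi-\phi'(\bar y_0)\Delta y_0\big].
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas \ref{est} and \ref{adjlem}, we may apply Lemma \ref{parts} to the pairs $(\Delta x,q)$, $(\Delta y,p)$ and $(\Delta\cZ,R)$. In the last case we use $\Delta(\cZ\tilde h)=\cZ^\epsilon\Delta\tilde h+\bar{\tilde h}\Delta\cZ$. The results are
\begin{align}
\ip q{\Delta\tilde b}+\ip\pi{\Delta\Sigma}&=\ip{\bar H_x}{\Delta x},\label{d1}\\
\ip p{\Delta g}&=\ip{\bar H_y}{\Delta y}+\ip{\bar H_\zeta}{\Delta\zeta}+p_0\Delta y_0,\label{d2}\\
\ip{\cZ^\epsilon}{\tilde M\Delta\tilde h}&=\ip{\Delta\cZ}{\beta F}.\label{d3}
\end{align}
The process $\Delta\cZ$ is a martingale, and $\sup_t|\Delta\cZ_t|\int_0^\infty e^{-\beta s}|\bar f_s|ds$ is integrable. By Fubini's theorem,
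\[
\ip{\Delta\cZ}{\beta F}=\int_0^\infty\!\!\int_s^\infty\beta e^{-\beta t}\,\E[\Delta\cZ_t\,\bar f_s]\,dt\,ds=\ip{\Delta\cZ}{\bar f}.
\]
Now use $\Delta(\cZ f)=\cZ^\epsilon\Delta f+\bar f\Delta\cZ$, then \eqref{d3}, and then $H(\Theta^\epsilon,\cZ^\epsilon)-H(\bar\Theta,\cZ^\epsilon)=D^\epsilon\cdot\Delta\Theta$:
\begin{align*}
J(u^\epsilon)-J(\bar u)&=\Delta\phi+\ip{\cZ^\epsilon}{\Delta f+\tilde M\Delta\tilde h}\\
&=\Delta\phi+\ip{D^\epsilon}{\Delta\Theta}-\big[\ip p{\Delta g}+\ip q{\Delta\tilde b}+\ip\pi{\Delta\Sigma}\big].
\end{align*}
By \eqref{d1} and \eqref{d2}, the bracket equals $\ip{\nabla\bar H}{\Delta\Theta}-\epsilon\ip{\bar H_u}v+p_0\Delta y_0$. This is \eqref{id}.
\end{proof}

We can now prove the maximum principle.

\begin{theorem}\label{main}
Assume {\bf (H0)--(H2)}. Let $\bar u\in\mathcal U_{ad}$ be optimal, or merely satisfy $J(\bar u)\le J(\bar u+v)$ for every direction $v$. Then \eqref{adj} has a unique solution $(p,Q,\Pi,q,\pi)$ in $\cH$, and $dt\otimes d\mathbb P$-almost everywhere
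\begin{equation}\label{mp}
\E\big[\bar H_u\,\big|\,\cF^\xi_t\big]\,(a-\bar u_t)\ge0\qquad\text{for all }a\in U.
\end{equation}
In particular, $\E[\bar H_u|\cF^\xi_t]\ge0$ almost everywhere on $\{\bar u_t<\sup U\}$, with equality where $\bar u_t$ is interior to $U$.
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{adjlem}. Fix a direction $v$ and let $\epsilon$ run through $2^{-j}$, $j\ge1$. Put
\[
V=1+|\bar\Theta|+|\tilde M|+\sum_{\epsilon}|\Theta^\epsilon-\bar\Theta| .
\]
By Lemmas \ref{est} and \ref{adjlem} and the triangle inequality, $\|V\|_{r/2,\beta}<\infty$. In particular $\Delta\Theta\to0$ almost everywhere. Since $H$ is affine in $\cZ$,
\[
|D^\epsilon-\nabla\bar H|\le C|\Delta\cZ|\,V+\int_0^1\big|\nabla H(\bar\Theta+s\Delta\Theta,\bar\cZ)-\nabla H(\bar\Theta,\bar\cZ)\big|\,ds .
\]
The first term tends to zero in $\cH$ by \eqref{holder2} and \eqref{lip}. The second tends to zero almost everywhere by continuity, and by \eqref{grad} it is dominated by $C(|p|+|q|+|\pi|+\bar\cZ V)\in\cH$. Thus $\|D^\epsilon-\nabla\bar H\|\to0$. By \eqref{lip}, the last two terms of \eqref{id} are then $o(\epsilon)$. The left side of \eqref{id} is nonnegative, so we obtain the variational inequality
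\begin{equation}\label{vi}
\ip{\bar H_u}v\ge0\qquad\text{for every direction }v.
\end{equation}

Let $\hat H$ be an $(\cF^\xi_t)$-predictable version of $\E[\bar H_u|\cF^\xi_t]$. Then \eqref{vi} also holds for $\hat H$. For $a\in U$ and $j\ge1$, take the direction
\[
v_t=(a-\bar u_t)\,\mathbf 1_{\{t\le j,\ |\bar u_t|\le j,\ \hat H_t(a-\bar u_t)<0\}}.
\]
It follows that the set in the indicator is null. Letting $j\to\infty$, and letting $a$ range over a countable dense subset of $U$, gives \eqref{mp}.
\end{proof}

\section{Comparison with existing results and conclusion}

We first compare the hypotheses with those of \cite[Theorem 3.4]{ZS}.

\emph{Coefficients.} Our {\bf (H0)--(H1)} are contained in their (H0), (H1), (A1), (A5) and the moment condition on $l$ in their Lemma 3.2, which they use for all orders.

\emph{Controls.} Their admissible controls belong to $\mathcal U_{ad}$ by the Cauchy--Schwarz inequality, because $\E\cZ_\infty^{-1}<\infty$. Their class also asks for undiscounted moments under a fixed probability. Adding a direction preserves that requirement, so Theorem \ref{main} applies to a control that is optimal in their class.

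\emph{Upper bound on $\beta$.} In their notation, (A6)--(A8) give
\[
2g_y+|g_\zeta|^2\le2\mu_2+K_1^2+K_2^2+K_3^2\le\mu_2-\beta/2<-\beta,
\]
and hence $\beta<\kappa$. We do not use the smallness of $K_3$, the additional conditions of their Theorems 3.1--3.3, or the requirement $\int_0^\infty K_i^2dt<\infty$. For $i=0$ that requirement has to be dropped in any case, since for $\beta>0$ their assumptions force $K_0\ge|g_y|>\beta/2$.

\emph{Lower bound on $\beta$.} In \cite{ZS}, $\beta$ is taken large enough for the preceding lemmas, without an explicit threshold. The proof of their Lemma 3.7 uses fourth moments of the forward state and of its variation with weight $e^{-\beta t/2}$. These are obtained by making the rate exceed the constant in It\^o's formula for the fourth power. For the linearized equation the exact constant is $\lambda_4$, so that argument calls for $\beta>2\lambda_4$, whereas we need $\beta>\lambda_4$. In terms of their constants,
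\[
\lambda_4\le4\mu_1+6L_\sigma^2+6L_{\tilde\sigma}^2+6(1+\sup|l_x|)^2L_l^2 .
\]

The next four examples show that the interval in {\bf (H2)} is sharp and that the two corrections are needed. In each of them $U=[-1,0]$ and $\bar u=0$ is optimal. Unless stated otherwise, $g=-\beta y$ and all other data vanish.

(1) Let $b=x$, $x_0=1$ and $f=x^2$, so that $\lambda_4=4$. For $2<\beta\le4$, the state lies in $\cH$ and the cost is finite. A solution $(Q,\Pi)\in\cH$ would satisfy $\E Q_t=e^{2t}/(\beta-2)+ce^{\beta t}$ for some constant $c$, and no such function lies in $\cH$. So the conclusion fails at $\beta=\lambda_4$.

(2) Let $g=-\beta y/2$ and $\phi(y)=y$, so that $\kappa=\beta$. Then $p_t=e^{\beta t/2}\notin\cH$, and the conclusion fails at $\beta=\kappa$.

(3) Let $f=-u$. Then {\bf (H0)--(H2)} hold and $\bar H_u=-1$. The inequality $\E[\bar H_u|\cF^\xi_t]\ge0$ printed in \cite{ZS} can therefore fail where $\bar u_t=\max U$. Theorem \ref{main} proves it everywhere else.

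(4) Let $\sigma=1$ and $f=x$. Then {\bf (H0)--(H2)} hold, and the unique solution is $Q=W/\beta$, $\Pi=(1/\beta,0,0)$. The equation for $Q$ printed in \cite{ZS}, which keeps only the integral $\tilde M\,d\xi$, thus has no solution in $\cH$ here. Whenever it does have one, uniqueness shows that it is ours, with $M=L=0$.

In conclusion, with these two corrections, Theorem \ref{main} gives the whole of \cite[Theorem 3.4]{ZS}: the existence of all adjoint processes in the same weighted spaces, and the maximum condition for the same Hamiltonian. The proof uses one auxiliary rate and one moment exponent above four, and it never differentiates the state with respect to the control.

\end{document}
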